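# Coordinating Announced Flexible Loads with Deadlines via Posted Prices: Ryser's Rule for Totally Balanced Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract—** When unit-rate interruptible loads share one charging window, letting each of them buy its cheapest slots at load-dependent prices yields the least total load profile in the majorization order. That scheme fails once the loads have their own arrival times and deadlines. We show that posted prices still attain the optimum exactly, provided that the loads with restricted windows are announced in advance and the prices are updated after each purchase. The order of service is arbitrary and unknown, the prices do not depend on who comes next, and no purchase is revised. Loads available over the whole horizon may appear at any moment without notice. The result rests on an extension of Ryser's rule. For every solvable zero-one matrix completion problem with given line sums and a totally balanced pattern of allowed positions, there is one ordering of the columns along which any single row can be filled greedily without destroying solvability. The ordering is computable in polynomial time. It also gives optimal dynamic prices for a class of gross substitutes markets with arbitrarily many buyers, arbitrary demands and arbitrary supplies.

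## I. Introduction

Flexible loads such as electric vehicles allow an operator to flatten the total demand. Mo, Chen and Qiu [1] measure flatness by the majorization order and study unit-rate loads that may charge in any slot. They show that a least total load profile exists and that a very simple procedure attains it. The loads are served one at a time, each slot is priced by its current load, and each load buys its cheapest slots. The order of service does not matter. They leave different arrival times and deadlines for future work, noting that a simple algorithm will then fail in general.

The centralized problem with windows is well understood. The aggregated profiles are the integer points of a base polyhedron, so a least element exists [2]–[4], and network flows compute it; see [5] for the continuous version. At the other extreme, if nothing is known about future loads, exact optimality is impossible, and recent work studies minimax guarantees instead [6], [7]. Neither line of work recovers the feature that makes [1] attractive: customers choose for themselves, in any order, and the outcome is exactly optimal.

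The obstacle is already visible in zero-one matrix completion. Without fixed zeros, Ryser's rule [8] says that any row may be placed in the columns with the largest remaining sums. With fixed zeros, existence is decided by flows [9], and special patterns such as staircases have been studied in detail [10]. However, sorting by column sums no longer works, and it is not clear that any one ordering suits all rows.

The same difficulty arises in combinatorial markets. Cohen-Addad, Eden, Feldman and Fiat [11] asked whether prices updated between arrivals can attain the optimal welfare for gross substitutes buyers, and proved this for unit demands. The closest later results that we know cover three multi-demand buyers [12], demands of two [13], four buyers or demands of three [14], and two buyers with certain matroid rank valuations [15]. A flexible load is a gross substitutes buyer. It is not a multi-demand buyer, because a slot offers many units and the load can use only one of them.

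In this paper, we prove the following.

1. Ryser's rule extends to every totally balanced pattern, and in particular to rows whose allowed positions are intervals. The line sums are arbitrary (Theorem 4.1).
2. Posted prices attain the least total load profile for announced unit-rate loads with arbitrary arrival times and deadlines. This holds for every order of service, even when unannounced full-window loads intervene (Theorem 4.2). With no announced loads, the scheme reduces to that of [1].
3. The corresponding markets admit optimal dynamic prices (Corollary 4.3).

The key step concerns the load with the earliest deadline. We show that all constraints on its choice form a single chain. The chain can be made tight, and then built into the prices without changing the choice of any other load. The notion of an adequate ordering, and the idea of refining dual prices by such an ordering, are taken from [13].

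Section II collects preliminaries and Section III describes the model. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Notation and Preliminaries

We write $x^+=\max\{x,0\}$, and $\mathbf 1_F$ denotes the indicator vector of a set $F$.

### A. Majorization

For an integer vector $\boldsymbol s$ of length $T$ and an integer $k$, let
$$E_k(\boldsymbol s)=\sum_t (s_t-k)^+ .$$
For integer vectors with equal sums, $\boldsymbol s\prec\boldsymbol s'$ holds if and only if $E_k(\boldsymbol s)\le E_k(\boldsymbol s')$ for every integer $k$ [16]. Note that
$$E_{k-1}(\boldsymbol s)-E_k(\boldsymbol s)=T-|\{t: s_t<k\}|. \tag{1}$$

### B. Zero-one Matrix Completion with Fixed Zeros

Let $\mathcal N=\{1,\dots,N\}$ index the rows and $\mathcal T=\{1,\dots,T\}$ the columns. Row $n$ has a *window* $W_n\subseteq\mathcal T$. Let $\boldsymbol r$ and $\boldsymbol h$ be non-negative integer vectors with equal sums. A *completion* is a zero-one matrix with row sums $\boldsymbol r$ and column sums $\boldsymbol h$ in which row $n$ vanishes outside $W_n$. The problem is *solvable* if a completion exists.

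For $Z\subseteq\mathcal N$, define
$$z_t(Z)=|\{m\in Z: t\in W_m\}|,\qquad \sigma(Z)=\sum_{t\in\mathcal T}\min\{h_t,z_t(Z)\}-\sum_{m\in Z}r_m .$$
We call $\sigma(Z)$ the *slack* of $Z$. The max-flow min-cut theorem gives the following criterion.

**Theorem 2.1 ([9]).** The problem is solvable if and only if $\sigma(Z)\ge0$ for all $Z\subseteq\mathcal N$.

If $\sigma(Z)=0$, then in every completion the rows of $Z$ place exactly $\min\{h_t,z_t(Z)\}$ ones in each column $t$. When all windows equal $\mathcal T$, the criterion is the Gale–Ryser condition that $\boldsymbol h$ is majorized by the conjugate of $\boldsymbol r$.

**Definition 1.** The windows are *totally balanced* if the rows can be numbered so that, for every $n$,
$$\text{the sets } W_m\cap W_n,\ m>n, \text{ form a chain under inclusion.} \tag{2}$$

This is equivalent to the usual definition by forbidden cycle submatrices [17], [18], but we use only (2), and we assume that the numbering is given. Intervals satisfy (2) when numbered by non-decreasing right endpoint, since each $W_m\cap W_n$ is then empty or a final segment of $W_n$. Property (2) survives the deletion of rows or columns. It also survives appending rows with window $\mathcal T$ at the end.

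### C. Submodular Functions and Matroids

We use three standard facts [19].

- A submodular function given by an evaluation oracle can be minimized in polynomial time.
- A submodular function $\rho$ with $\rho(\emptyset)=0$ whose increments are $0$ or $1$ is the rank function of a matroid.
- If the elements of a matroid are listed in any order, those at which the rank of the initial segment increases form a base.

## III. Problem Formulation

The horizon consists of the slots $\mathcal T$, and the base load $\boldsymbol d$ is a non-negative integer vector. Load $n$ must charge one unit in each of $r_n$ distinct slots of its window $W_n$, where $r_n\le|W_n|$. For a load with an arrival time and a deadline, $W_n$ is an interval. A *schedule* selects such a set $F_n$ for every load, and its total load profile is
$$\boldsymbol s=\boldsymbol d+\sum_n\mathbf 1_{F_n}.$$
A schedule is *optimal* if its total load profile is majorized by that of every other schedule.

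There are two kinds of loads. The operator knows the windows and demands of the *announced* loads from the start. An *unannounced* load has window $\mathcal T$ and any demand between $0$ and $T$. The operator does not know how many of these will come.

The loads book their slots one at a time, in an arbitrary order that need not be related to their windows. Each round has three steps.

1. The operator posts a price profile $\boldsymbol p$ without knowing which load is next.
2. That load buys a cheapest feasible set of slots. The purchase is final.
3. The operator observes which load was served and what it bought.

For a profile with distinct entries, let $G_n(\boldsymbol p)$ be the set of the $r_n$ cheapest slots of $W_n$. The task is to choose the prices so that the purchases always form an optimal schedule. Its combinatorial core is the following notion.

**Definition 2.** In a completion problem, a set $F$ is *extendable* for row $n$ if it is the support of row $n$ in some completion. A profile $\boldsymbol p$ with distinct entries is *adequate* if $G_n(\boldsymbol p)$ is extendable for every $n$.

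Different rows may use different completions.

**Remark 1.** As in [1], a load with an integer rate limit $\bar r>1$ is treated as $\bar r$ unit-rate loads with the same window and with demands differing by at most one. Nothing is lost: list the units of a feasible profile slot by slot and deal them out cyclically. These sub-loads are served separately, with price updates in between.

**Remark 2.** Neither the updates nor the announcements can be dropped. Take $T=2$ and $\boldsymbol d=\boldsymbol 0$. Two loads with window $\mathcal T$ and demand one may buy the same slot at any fixed prices. Also, after one such load has bought a slot, an unexpected load whose window is that slot alone destroys optimality.

## IV. Analysis of the Pricing Problem

### A. Existence of Adequate Prices

**Theorem 4.1.** Every solvable completion problem with totally balanced windows has an adequate price profile. One can be computed in time polynomial in $N$ and $T$.

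We first study row 1 in a numbering that satisfies (2). Throughout this subsection, the problem is solvable, $W=W_1$, and $Z,Z'$ range over subsets of $\{2,\dots,N\}$. Define
$$X(Z)=\{t\in\mathcal T: z_t(Z)\ge h_t\},\qquad C(Z)=X(Z)\cap W .$$
Both sets grow with $Z$. For $A\subseteq W$, let
$$\rho(A)=\min_Z\big[\sigma(Z)+|A\setminus C(Z)|\big]. \tag{3}$$

**Lemma 1.** The function $\rho$ is the rank function of a matroid on $W$ whose bases are the extendable sets of row 1. If row 1 is fixed at a base $F$ and removed, the slack of $Z$ in the remaining problem is $\sigma(Z)-|F\cap C(Z)|$.

*Proof.* Let $F\subseteq W$ have $r_1$ elements. Lowering $h_t$ by one lowers $\min\{h_t,z_t(Z)\}$ by one exactly when $z_t(Z)\ge h_t$. This gives the formula for the slack. By Theorem 2.1, $F$ is extendable if and only if
$$|F\cap C(Z)|\le\sigma(Z)\quad\text{for all } Z. \tag{4}$$
Here the case $Z=\emptyset$ ensures that $\boldsymbol h-\mathbf 1_F$ is non-negative. Condition (4) is equivalent to $\rho(F)=|F|$.

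The bracket in (3) equals
$$\sum_t\min\{h_t,\ z_t(Z)+\mathbf 1_A(t)\}-\sum_{m\in Z}r_m ,$$
which is jointly submodular in $(Z,A)$. Hence its minimum over $Z$ is submodular in $A$. The increments of $\rho$ are $0$ or $1$, and $\rho(\emptyset)=0$ because $\sigma\ge0=\sigma(\emptyset)$. So $\rho$ is a rank function.

Taking $Z=\{2,\dots,N\}$ gives $\rho(W)\le\sum_th_t-\sum_{m\ge2}r_m=r_1$. Equality holds because an extendable set exists. ∎

The next lemma is the only place where (2) is used. It says that $\sigma$ is submodular with a definite surplus.

**Lemma 2.** Let $A=C(Z)$ and $B=C(Z')$. Put
$$\alpha=|A\setminus B|,\qquad \beta=|B\setminus A|,\qquad e=|(A\cap B)\setminus C(Z\cap Z')|.$$
Then
$$\sigma(Z)+\sigma(Z')\ \ge\ \sigma(Z\cap Z')+\sigma(Z\cup Z')+e+\min\{\alpha,\beta\}. \tag{5}$$

*Proof.* Write $\mu_t(Y)=\min\{h_t,z_t(Y)\}$ and
$$\Delta_t=\mu_t(Z)+\mu_t(Z')-\mu_t(Z\cap Z')-\mu_t(Z\cup Z').$$
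By concavity, $\Delta_t\ge0$. We must show that $\sum_t\Delta_t\ge e+\min\{\alpha,\beta\}$.

For $t\in B$, we have $\mu_t(Z')=\mu_t(Z\cup Z')=h_t$, and so
$$\Delta_t=\mu_t(Z)-\mu_t(Z\cap Z'). \tag{6}$$
In particular, $\Delta_t\ge1$ for each of the $e$ slots of $(A\cap B)\setminus C(Z\cap Z')$. This finishes the proof if $\min\{\alpha,\beta\}=0$, so assume otherwise.

Let $D=(A\setminus B)\cup(B\setminus A)$. Every $t\in D$ has $z_t(Z)\ne z_t(Z')$. It therefore lies in the window of a row that belongs to exactly one of $Z$ and $Z'$. By (2), the intersections of these windows with $W$ form a chain. Hence one such row $m$ has $D\subseteq W_m$.

Suppose that $m\in Z\setminus Z'$. Every $t\in B\setminus A$ then satisfies $z_t(Z\cap Z')<z_t(Z)<h_t$, so $\Delta_t\ge1$ by (6). These slots contribute at least $\beta$. If $m\in Z'\setminus Z$, the slots of $A\setminus B$ contribute at least $\alpha$ in the same way. In both cases, the slots are distinct from the $e$ slots counted before. ∎

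For $q=1,\dots,|W|$, define
$$g_q(Z)=\sigma(Z)+(q-|C(Z)|)^+,\qquad \gamma_q=\min_Z g_q(Z),$$
and let $\gamma_0=0$. The second term of $g_q$ is not submodular, but the surplus in (5) makes up for it.

**Lemma 3.** For $q\le q'$,
$$g_q(Z\cap Z')+g_{q'}(Z\cup Z')\le g_q(Z)+g_{q'}(Z'). \tag{7}$$
Consequently, each $g_q$ is submodular. Moreover, if $Z'_j$ minimizes $g_j$ for each $j$, then $Z_q=Z'_1\cup\dots\cup Z'_q$ minimizes $g_q$.

*Proof.* Use the notation of Lemma 2. We have $|C(Z\cap Z')|=|A\cap B|-e$ and $|C(Z\cup Z')|\ge|A\cup B|$. By (5), it suffices to show that
$$(q-|A\cap B|)^++(q'-|A\cup B|)^+\le(q-|A|)^++(q'-|B|)^++\min\{\alpha,\beta\}.$$

If $\alpha\le\beta$, this follows from $|A\cap B|=|A|-\alpha$ and $|A\cup B|\ge|B|$.

If $\beta<\alpha$, the left side is at most $(q-|B|)^++(q'-|A|)^++\beta$. In this case $|B|<|A|$. The numbers $q-|B|$ and $q'-|A|$ thus lie between $q-|A|$ and $q'-|B|$, and the two pairs have the same sum. Convexity of $x^+$ gives the inequality.

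By (7), the union of a minimizer of $g_{q-1}$ and a minimizer of $g_q$ minimizes $g_q$. The last claim follows by induction. ∎

Fix such nested minimizers $Z_1\subseteq Z_2\subseteq\cdots$. List $W$ as $t_1,t_2,\dots$ so that every $C(Z_q)$ is an initial segment, and put
$$F^*=\{t_j:\gamma_j>\gamma_{j-1}\}. \tag{8}$$
The set $F^*$ uses up the slack of the whole chain at once.

**Lemma 4.** The set $F^*$ is extendable for row 1, and $|F^*\cap C(Z_q)|=\sigma(Z_q)$ for every $q$.

*Proof.* Let $A_j=\{t_1,\dots,t_j\}$. For every $Z$, we have $|A_j\setminus C(Z)|\ge(j-|C(Z)|)^+$. Equality holds for $Z=Z_j$, because $C(Z_j)$ is an initial segment. Hence $\rho(A_j)=\gamma_j$. It follows that $F^*$ is a base and that $|F^*\cap A_j|=\gamma_j$ for all $j$.

Let $a=|C(Z_q)|$, so that $C(Z_q)=A_a$. The sequence $\gamma$ has increments $0$ or $1$, and therefore
$$\sigma(Z_q)+(q-a)^+=\gamma_q\le\gamma_a+(q-a)^+ .$$
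Thus $\sigma(Z_q)\le\gamma_a=|F^*\cap C(Z_q)|$. The reverse inequality is (4). ∎

The chain also captures every obstruction for row 1. In matroid terms, the next proof shows that the cyclic flats form a chain, so that the matroid is nested in the sense of [20].

**Lemma 5.** Let $\boldsymbol p$ have distinct entries. Suppose that, for each $q$, every slot of $C(Z_q)$ is more expensive than every slot of $W\setminus C(Z_q)$. Then $G_1(\boldsymbol p)$ is extendable.

*Proof.* Suppose that $F=G_1(\boldsymbol p)$ is not a base. Then it contains a circuit $K$. Let $A$ be the closure of $K$, so $\rho(A)=|K|-1$. Removing one element from $A$ does not lower its rank. Therefore
$$\rho(A')+|A\setminus A'|>\rho(A)\quad\text{for every } A'\subsetneq A. \tag{9}$$
Since $A$ is closed, we also have
$$\rho(A\cup B)>\rho(A)\quad\text{for every } B\subseteq W \text{ with } B\not\subseteq A. \tag{10}$$

Let $Z$ attain the minimum in (3) for $A$. By (3), $\rho(C(Z))\le\sigma(Z)$, and so
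$$\rho(A)=\sigma(Z)+|A\setminus C(Z)|\ge\rho(A\cap C(Z))+|A\setminus C(Z)|.$$
By (9), $A\subseteq C(Z)$, and hence $\sigma(Z)=\rho(A)$. Then (10) gives $C(Z)=A$.

Put $q=|A|$, $Z'=Z_q$ and $B=C(Z_q)$. We claim that $B=A$. In the notation of Lemma 2, $q-|B|=\alpha-\beta$. Since $Z'$ minimizes $g_q$,
$$\sigma(Z')+(\alpha-\beta)^+\le g_q(Z)=\rho(A).$$
By (3), we have $\rho(A\cap B)\le\sigma(Z\cap Z')+e$ and $\rho(A\cup B)\le\sigma(Z\cup Z')$. Add $(\alpha-\beta)^+$ to both sides of (5), and use $\min\{\alpha,\beta\}+(\alpha-\beta)^+=\alpha$. This yields
$$2\rho(A)\ \ge\ \big[\rho(A\cap B)+\alpha\big]+\rho(A\cup B).$$
Each of the two terms on the right is at least $\rho(A)$, so both equal $\rho(A)$. Now (9) gives $A\subseteq B$, and (10) gives $B\subseteq A$.

Thus $A=C(Z_q)$ consists of the most expensive slots of $W$. Among all $r_1$-subsets of $W$, the set $F$ therefore has the fewest elements in $A$. Hence
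$$|K|\le|F\cap A|\le|F^*\cap A|\le\rho(A)=|K|-1,$$
which is a contradiction. ∎

### B. Solution Algorithm

The lemmas lead to the following procedure. The sets $F^*$ serve only to compute the prices. They are not the slots that the loads will buy.

---

**Algorithm 1: Adequate Prices**

**Input:** A solvable completion problem, numbered as in (2).
**Output:** An adequate price profile $\boldsymbol p$.

1. For $n=1,\dots,N$, perform steps 2–4 on the problem with rows $n,\dots,N$ and the current $\boldsymbol h$, with row $n$ in the role of row 1.
2. Minimize $g_q$ for $q=1,\dots,|W_n|$, and form the nested minimizers $Z_q$ of Lemma 3.
3. For every $t\in\mathcal T$, record $k_{n,t}=|\{q: t\in X(Z_q)\}|$.
4. List $W_n$ by non-increasing $k_{n,t}$, form $F^*$ by (8), and replace $\boldsymbol h$ by $\boldsymbol h-\mathbf 1_{F^*}$.
5. After the loop, sort the slots in increasing lexicographic order of $(k_{1,t},\dots,k_{N,t},t)$. Let $p_t$ be the position of $t$.

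---

*Proof of Theorem 4.1.* We show by induction on $N$ that the output is adequate. There is nothing to prove for $N=0$.

By Lemma 4, the reduced problem with rows $2,\dots,N$ and column sums $\boldsymbol h'=\boldsymbol h-\mathbf 1_{F^*}$ is solvable. It also satisfies (2). Let $\boldsymbol p'$ be the adequate profile that the algorithm produces for it. The output for the full problem orders the slots in the same way as
$$\tilde{\boldsymbol p}=\boldsymbol p'+T\sum_q\mathbf 1_{X(Z_q)}. \tag{11}$$
The sets $X(Z_q)$ are nested and the entries of $\boldsymbol p'$ are $1,\dots,T$. So Lemma 5 applies to $\tilde{\boldsymbol p}$, and $G_1(\tilde{\boldsymbol p})$ is extendable.

Next consider the other rows. By Lemmas 1 and 4, each $Z_q$ has slack zero in the reduced problem. In any completion of that problem, the rows of $Z_q$ therefore place $\min\{h'_t,z_t(Z_q)\}$ ones in column $t$. There are two cases.

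- If $t\in X(Z_q)$, then $z_t(Z_q)\ge h_t\ge h'_t$. No row outside $Z_q$ uses $t$.
- If $t\notin X(Z_q)$, then $z_t(Z_q)\le h_t-1\le h'_t$. Every row of $Z_q$ whose window contains $t$ uses $t$.

So each row $m\ge2$ either avoids $X(Z_q)$ or uses all of $W_m\setminus X(Z_q)$. In both cases, it meets $X(Z_q)$ in as few slots as an $r_m$-subset of $W_m$ can.

This applies to $G_m(\boldsymbol p')$, which is extendable in the reduced problem. That set thus minimizes the cost of every term of (11), and it is the unique minimizer for the first term. Hence $G_m(\tilde{\boldsymbol p})=G_m(\boldsymbol p')$. Adding row 1 with support $F^*$ shows that it is extendable in the full problem.

The algorithm performs at most $NT$ submodular minimizations, each on fewer than $N$ elements, and each $g_q$ can be evaluated directly. The running time is therefore polynomial. ∎

### C. Attaining the Least Element

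We return to the model of Section III.

**Theorem 4.2.** Suppose that the windows of the announced loads are totally balanced; for instance, they may be arbitrary intervals. There is a pricing policy with the following property. For every order of service and every sequence of unannounced full-window loads, whenever no announced load is pending, the purchases form an optimal schedule for all loads served so far. Each price profile is computed in time polynomial in $N$, $T$ and the peak of the optimal total load profile.

We need the known existence of an optimal schedule [3], [4]. We recall the argument because Remark 3 uses it.

**Lemma 6.** A schedule that minimizes $\sum_ts_t^2$ is optimal.

*Proof.* Draw an arc $t\to t'$ if some load charges at $t$ and is idle at a slot $t'$ of its window. Shifting units along a simple path moves one unit of total load from its first slot to its last.

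Fix $k$, and let $Y_k$ be the set of slots reachable from $\{t:s_t>k\}$. By minimality, $s_t\ge k$ on $Y_k$. No arc leaves $Y_k$, so every load uses as few slots of $Y_k$ as it can. Any other total load profile $\boldsymbol s'$ therefore satisfies
$$E_k(\boldsymbol s')\ge\sum_{t\in Y_k}(s'_t-k)\ge\sum_{t\in Y_k}(s_t-k)=E_k(\boldsymbol s). \tag{12}$$
∎

Such a schedule is found by a minimum-cost flow. All optimal total load profiles are rearrangements of one another, so the numbers
$$q_k=|\{t:s_t<k\}|$$
do not depend on which one is chosen. The next lemma encodes optimality as a single completion problem, by filling the valleys with dummy loads.

**Lemma 7.** For any base load and any loads with totally balanced windows, there is a profile $\boldsymbol p$ with distinct entries such that:

(a) for every load $n$, some optimal schedule assigns it $G_n(\boldsymbol p)$;

(b) for every integer $k$, some optimal total load profile is below $k$ exactly on the $q_k$ cheapest slots.

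*Proof.* Let $\boldsymbol s$ be an optimal total load profile and let $L=\max_ts_t$. For $k=1,\dots,L$, append a dummy row $k$ with window $\mathcal T$ and row sum $q_k$. Prescribe the column sums $h_t=L-d_t$. The windows remain totally balanced. The problem is solvable, since dummy row $k$ can use $\{t:s_t<k\}$. Let $\boldsymbol p$ be adequate for it.

Consider any completion, and let $\boldsymbol s'$ be the total load profile of its real loads. The dummy rows have column sums $L-s'_t$. The conjugate of their row sums is a rearrangement of $(L-s_t)_t$. The Gale–Ryser condition gives $(L-s'_t)_t\prec(L-s_t)_t$, and hence $\boldsymbol s'\prec\boldsymbol s$. So $\boldsymbol s'$ is optimal, which proves (a).

For (b), let $1\le k\le L$ and $B=\{t:s'_t<k\}$. Then $|B|=q_k$. The number of dummy ones in the columns of $B$ is
$$\sum_{t\in B}(L-s'_t)=\sum_{j=1}^{L}\min\{q_j,q_k\}.$$
Dummy row $j$ contributes at most $\min\{q_j,q_k\}$ of them, so every row attains this bound. In particular, the support of dummy row $k$ is $B$. By adequacy, we may choose the completion in which this support consists of the $q_k$ cheapest slots. For other values of $k$, we have $q_k\in\{0,T\}$ and (b) is trivial. ∎

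*Proof of Theorem 4.2.* At any moment, consider two problems.

- The *current problem* adds all past purchases to the base load and schedules the pending announced loads.
- The *full problem* keeps the original base load and freely schedules all served and pending loads.

The policy posts the profile of Lemma 7 for the current problem. We show that, for every $k$, the two problems always have the same minimum $\epsilon_k$ of $E_k$. This holds at the start. The minimum of the current problem is never smaller than that of the full problem, so only the other inequality needs proof.

Suppose that an announced load is served. The full problem does not change. By Lemma 7(a), the minima of the current problem do not change either.

Suppose that an unannounced load with demand $r$ is served. For any profile $\boldsymbol s$ and any set $F$ of $r$ slots,
$$E_k(\boldsymbol s+\mathbf 1_F)=E_k(\boldsymbol s)+|\{t\in F:s_t\ge k\}|.$$
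The last term is at least $(r-|\{t:s_t<k\}|)^+$. By (1), this gives
$$E_k(\boldsymbol s+\mathbf 1_F)\ge\max\{E_k(\boldsymbol s),\ E_{k-1}(\boldsymbol s)+r-T\}, \tag{13}$$
with equality if one of $F$ and $\{t:s_t<k\}$ contains the other. So the new minimum of the full problem is at least $\max\{\epsilon_k,\ \epsilon_{k-1}+r-T\}$.

The load buys the set $F$ of the $r$ cheapest slots. Take for $\boldsymbol s$ the optimal profile of the current problem given by Lemma 7(b) for this $k$. Both $F$ and $\{t:s_t<k\}$ are initial segments of the price order, so equality holds in (13). The new current problem therefore attains the value $\max\{\epsilon_k,\ \epsilon_{k-1}+r-T\}$, and the invariant is preserved.

When no announced load is pending, the current problem has only the realized profile. That profile then minimizes every $E_k$ in the full problem, so it is optimal. Each round needs one minimum-cost flow and one run of Algorithm 1 on at most $N+L$ rows. ∎

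If there are no announced loads, Lemma 7(b) says that the prices increase with the current total load. The policy is then the scheme of [1].

**Remark 3.** Without unannounced loads, the price updates can be arbitrarily small. Take the profile $\boldsymbol s$ and the sets $Y_k$ of Lemma 6 for the initial problem, and let $\kappa_t=|\{k\ge0:t\in Y_k\}|$. Then $\kappa_t\in\{s_t,s_t+1\}$. Every optimal schedule gives equality in (12), so in it every load uses each $Y_k$ as little as possible. Posting $\boldsymbol\kappa+\varepsilon\boldsymbol p$ instead of $\boldsymbol p$ therefore changes no purchase, for any $\varepsilon>0$. All customers thus face nearly the same tariff, which follows the final total load.

### D. Welfare in Markets with Many Copies

Consider a market with any number of copies of each good $t\in\mathcal T$. Buyer $n$ values a bundle at the number of distinct goods of $W_n$ that it contains, capped at $r_n$. This is a matroid rank valuation, and hence a gross substitutes valuation. The buyers are known, arrive in an unknown order, and maximize value minus payment, as in [11].

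**Corollary 4.3.** If the sets $W_n$ are totally balanced, then prices updated between arrivals attain the maximum welfare for every arrival order and every tie-breaking. All copies of a good have the same price.

*Proof.* Take a maximum-welfare allocation of the remaining market in which every allocated copy adds value. Let $\boldsymbol r'$ and $\boldsymbol h'$ be its row and column sums. Price the goods with $h'_t=0$ at $2$, so that nobody buys them, and delete their columns. Give the other goods prices in $(0,1)$ that are adequate for $(\boldsymbol r',\boldsymbol h')$.

The next buyer $n$ takes one copy of each of its cheapest remaining goods in $W_n$, up to $r_n$ of them. This bundle contains its $r'_n$ cheapest goods, which form row $n$ of some completion. In that completion, each additional good in the bundle is held by another buyer, since $h'_t\ge1$. Transferring one copy of each such good to $n$ keeps the welfare unchanged. The purchase thus extends to an optimal allocation, and induction completes the proof. ∎

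## V. Numerical Examples

**Example 1.** Let $T=6$ and $\boldsymbol d=(1,1,0,0,1,1)$. The four announced loads are given in Table I. The optimal total load is $2$ in every slot, so $\boldsymbol h=(1,1,2,2,1,1)$. The dummy loads have demand zero and can be dropped.

Load 1 must not take both slots 1 and 2. Load 3 must take exactly one of slots 3 and 4. Pricing by the current load fails if load 3 comes first, because it then takes $\{3,4\}$. Sorting by column sums fails in the same way.

Table I records a run of Algorithm 1.

| $n$ | $W_n$ | $r_n$ | $Z_1,Z_2,\dots$ | $(k_{n,1},\dots,k_{n,6})$ | $F^*$ |
|---|---|---|---|---|---|
| 1 | 1–4 | 2 | $\{2\},\{2\},\{2\},\{2,3,4\}$ | $(4,4,1,1,1,1)$ | $\{1,3\}$ |
| 2 | 1–4 | 3 | $\emptyset,\emptyset,\emptyset,\emptyset$ | $(4,0,0,0,0,0)$ | $\{2,3,4\}$ |
| 3 | 3–6 | 2 | $\emptyset,\emptyset,\{4\},\{4\}$ | $(4,4,4,0,2,2)$ | $\{4,5\}$ |
| 4 | 5–6 | 1 | $\emptyset,\emptyset$ | $(2,2,2,2,2,0)$ | $\{6\}$ |

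TABLE I

The output is $\boldsymbol p=(6,5,4,1,3,2)$. If served first, the four loads would buy $\{3,4\}$, $\{2,3,4\}$, $\{4,6\}$ and $\{6\}$, respectively. The purchases of loads 2 and 4 appear in the completion formed by the last column of the table. Those of loads 1 and 3 appear in the completion $\{3,4\},\{1,2,3\},\{4,6\},\{5\}$. The four purchases are not jointly feasible, so the prices must be updated.

**Example 2.** Let $T=3$ and $\boldsymbol d=\boldsymbol 0$, with one announced load of window $\{1,2\}$ and demand one. There is one dummy load, with demand two, and its extendable sets are $\{1,3\}$ and $\{2,3\}$. Slot 3 is therefore among the two cheapest slots. An unannounced load of demand two leaves room for the announced load, and the final profile is $(1,1,1)$. Prices based on the current load alone would allow it to buy $\{1,2\}$.

## VI. Conclusion and Future Work

We have shown that arrival times and deadlines do not prevent exact coordination of unit-rate loads by posted prices, as long as the loads with restricted windows are announced. The reason is that Ryser's rule holds for all totally balanced patterns, with the column ordering supplied by Algorithm 1.

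We have not proved Theorem 4.1 for arbitrary patterns, and we know no counterexample. Without (2), the constraints on a row need not form a chain, as load 3 in Example 1 shows. A counterexample would also answer the gross substitutes question of [11] in the negative. It would be useful, too, to treat loads with cumulative energy bounds, and to let a load with a higher rate limit buy its whole profile in one round.
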